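# Optimal Scheduling of the Moves of the Reversible Jump Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible jump algorithm explores nested models by means of three moves: parameter updates, births and deaths. Gagnon, Bédard and Desgagné determined how often these should be attempted when the dimension $n$ is large. We ask in what order they should be attempted. Proposals, acceptance probabilities and frequencies are held fixed, and the choice of the next move may depend on the whole past. We construct one schedule that maximises the rate of round trips between all pairs of models at once. It is exactly optimal in the setting of these authors, and asymptotically optimal under a moment condition on the importance weights of the birth proposal. The optimal rate is the value of an optimal stopping problem. With the usual random order, a round trip takes at least of order $n$ iterations, and the same holds for the non-reversible jump algorithm unless its proposal is perfect. The best schedule takes of order $\sqrt n$ iterations if and only if the weights are bounded. For weights with tail index $\beta>1$ it takes $n^{1/2+1/(2\beta)+o(1)}$ iterations, and we find the exact asymptotics in both cases. For $\beta\le1$ and strongly log-concave parameters, the exponent becomes $1/2+1/(1+\beta)$.

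## 1. Introduction

A Markov chain Monte Carlo sampler with several moves is specified by its proposals, by the frequencies of the moves, and by the order in which they are attempted. Optimal scaling theory, initiated by Roberts et al. (1997), mostly concerns the first of these choices. Gagnon et al. (2019) brought it to the reversible jump (RJ) algorithm of Green (1995) and addressed the second.

Their models are nested and have about $n$ independent parameters with density $f$. The model indicator fluctuates on the scale $\sqrt n$. New parameters are proposed from a density $q$ such that $f/q\le A^*$, and births are attempted $2A^*$ times as often as deaths. They proved that the indicator converges to a Langevin diffusion on the time scale $n$, and deduced the optimal frequency of parameter updates. The type of each move is drawn independently of the past.

The order can matter more than the frequencies. Following Diaconis et al. (2000), Gagnon and Doucet (2021) introduced the non-reversible jump (NRJ) algorithm, which repeats the same type of switch until one is rejected. For the ideal proposal $q=f$, they obtained a limit on the time scale $\sqrt n$, and they observed that noise in the acceptance ratio erodes the gain. For finite chains, Chen et al. (1999) characterised the best mixing time obtainable by adding memory, up to constants, through multicommodity flows. Other general limitations are given by Apers et al. (2021) and Gao et al. (2026). To our knowledge, neither the best order nor the best time scale is known for RJ moves with an imperfect proposal.

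We determine both. The criterion, defined in Section 2, is the rate of round trips between two models, which is customary for tempering (Syed et al., 2022). In Section 3.1 we construct an optimal schedule, whose memory consists of a direction and one real number. In Section 3.2 we compute the shortest round-trip time as $n\to\infty$. The boundedness of $f/q$, which Gagnon et al. (2019) used to simplify the acceptance probabilities, turns out to be the exact condition for a square-root acceleration. Without it, every exponent between $1/2$ and $3/2$ occurs. Consequences for tuning and for the variance of estimates are drawn in Section 3.3. Section 4 covers dependent parameters and an example. The optimal schedule is computed from the target, so it is primarily a benchmark for practical ones.

Several ingredients are classical. Our upper bound is a cut bound in the sense of Ford and Fulkerson (1956), combined with Doob's upcrossing argument. The schedule gives priority to the longest trips, as does the elder rule of persistent homology (Edelsbrunner and Harer, 2010). It ends its ascents by the minimal turning rule of Turitsyn et al. (2011), and its memory resembles the persistent slice variable of Neal (2020). The stopping problem is an inhomogeneous version of that of Moser (1956).

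## 2. Sampling Context

Let $L=\lfloor\sqrt n\log n\rfloor$. Model $k\in\{1,\dots,L\}$ has parameter space $E_k=\mathbb R^{n+k}$, and $E$ is the union of these spaces. The target is

$$\pi(x)=p(k)f^{\otimes}(x),\qquad f^{\otimes}(x)=\prod_{i=1}^{n+k}f(x_i),\qquad x\in E_k,$$

where $p=p_n$ is a positive probability mass function, extended by $p(0)=p(L+1)=0$. The densities $f$ and $q$ are positive, and $w=f/q$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent with density $f$.

Fix positive frequencies $g=(g_1,g_2,g_3)$ summing to one. From $x\in E_k$, the three moves are the following.

1. *Update* ($P_1$): a random walk Metropolis (RWM) step with proposal $\mathcal N(x,\ell^2I/(n+k))$.
2. *Birth* ($P_2$): draw $U\sim q$ and append it to $x$ with probability $1\wedge\dfrac{g_3\,p(k+1)\,w(U)}{g_2\,p(k)}$.
3. *Death* ($P_3$): delete $x_{n+k}$ with probability $1\wedge\dfrac{g_2\,p(k-1)}{g_3\,p(k)\,w(x_{n+k})}$.

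The kernel $\sum_ig_iP_i$ is $\pi$-reversible. A **schedule** is a stationary sequence $(X(m),J(m))$ in $E\times\{1,2,3\}$ such that

- given the sequence up to time $m$, the state $X(m+1)$ has law $P_{J(m)}(X(m),\cdot)$;
- the pair $(X(m),J(m))$ has law $\pi\otimes g$.

Thus each move is attempted from each state as often as in the RJ algorithm, but no Markov property is required. The RJ algorithm is the schedule in which $J(m)$ is drawn independently of the past. When $g_2=g_3$, the NRJ algorithm is another schedule. It keeps a direction in $\{-1,1\}$, performs an update with probability $g_1$, and otherwise attempts a switch in that direction, reversing the direction on rejection.

Let $K(m)$ be the model of $X(m)$. For $1\le a<b\le L$, let $N_m$ count the passages of $K$ from $\{K\le a\}$ to $\{K\ge b\}$ up to time $m$. The **round-trip rate** is

$$\mathcal R(a,b)=\lim_{m\to\infty}\mathbb E[N_m]/m,$$

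which exists by superadditivity. For an ergodic schedule, $1/\mathcal R(a,b)$ is the mean number of iterations per round trip.

Define the **capacities**

$$c_k(u)=\min\{g_2\,p(k-1)/w(u),\ g_3\,p(k)\}.\tag{1}$$

Under any schedule, accepted births into $x\in E_k$ occur at rate $c_k(x_{n+k})f^\otimes(x)\,dx$ per iteration, and so do accepted deaths from $x$.

We call the updates **neutral** if they never change the numbers $c_j(x_{n+j})$, $2\le j\le k$. The RWM updates are neutral in the setting of Gagnon et al. (2019), where $c_k\equiv g_3p(k)$ for $2\le k\le L$. For general $q$ and $g$, an update restricted to the $n+1$ parameters common to all models is neutral. In Theorem 1, Lemma 1 and Propositions 2 and 3, $P_1$ may be any $\pi$-invariant kernel that preserves the model.

Except in Theorem 1, Lemma 1 and Proposition 3, we impose two regularity conditions.

**(A1)** The densities $f$ and $q$ are $\mathcal C^2$, $|(\log f)''|$ and $|(\log q)''|$ are bounded by a constant $\Lambda$, and $\mathbb E[w(\xi)^\epsilon]<\infty$ for some $\epsilon>0$.

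**(A2)** The function $p_n$ is unimodal, $\max_{1\le k<L}|\log(p_n(k+1)/p_n(k))|=O(\log n/\sqrt n)$, and $\sqrt n\,p_n(\lfloor L/2+z\sqrt n\rfloor)\to\varphi(z)$ uniformly on compact sets, where $\varphi$ is continuous and positive.

The distribution used by Gagnon et al. (2019) satisfies (A2), with $\varphi$ the standard normal density. We fix $z_1<z_2$ and set

$$a_n=\lfloor L/2+z_1\sqrt n\rfloor,\qquad b_n=\lfloor L/2+z_2\sqrt n\rfloor .$$

The objects $f,q,g,\ell$ do not depend on $n$. The letter $C$ denotes positive constants independent of $n$, and asymptotic inequalities are asserted for large $n$.

Both existing schedules are at best diffusive when the proposal is imperfect.

**Proposition 1.** *The RJ algorithm satisfies $\mathcal R(a_n,b_n)\le C/n$. So does the NRJ algorithm whenever $q\ne f$.*

*Proof.* See Section 8. ∎

## 3. Towards Optimal Scheduling of the RJ Algorithm

### 3.1. An Optimal Schedule

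Suppose that $\xi_{a+1},\dots,\xi_b$ are revealed in turn and that one must stop at some index $T\in\{a+1,\dots,b\}$, paying $c_T(\xi_T)$. Let

$$v(a,b)=\inf_T\mathbb E[c_T(\xi_T)],$$

the infimum being over stopping times. With $\Psi_k(y)=\mathbb E[c_k(\xi)\wedge y]$, backward induction gives

$$v(a,b)=\Psi_{a+1}\circ\dots\circ\Psi_b(\infty).\tag{2}$$

The **stopping schedule** is either ascending, or descending with a label $y>0$. It operates as follows.

1. When ascending, attempt an update or a birth, with odds $g_1:g_2$. After an accepted birth into $x\in E_k$, draw $y$ uniformly on $(0,c_k(x_{n+k}))$. If $y>\Psi_{k+1}(\infty)$, start descending with label $y$.
2. When descending, attempt a death. After an accepted death into $x\in E_k$, replace $y$ by $\Psi_{k+1}(y)$. If now $y\ge c_k(x_{n+k})$, start ascending.
3. These rules make the schedule always ascending in Model 1 and always descending in Model $L$. In these two models, draw the move from $g$ instead. In Model $L$, redraw the label uniformly on $(0,c_L(x_{n+L}))$ after each update.

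It is started from the following law $\hat\pi$. The state $x$ has law $\pi$. In Models $2,\dots,L-1$ the schedule is descending with probability $g_3$, independently of $x$. When it is descending, the label is uniform on $(0,c_k(x_{n+k}))$.

A descent that began in Model $b<L$ has, in Model $k$, a label between $v(k,b+1)$ and $v(k,b)$. It therefore turns back essentially where the optimal rule with horizon $b$ would stop. A parameter of small capacity can be deleted only rarely, and the schedule saves those deletions for long descents.

**Theorem 1.** *The stopping schedule leaves $\hat\pi$ invariant and is a schedule. With RWM updates it is ergodic. For any updates, it satisfies*

$$\mathcal R(a,b)\ge v(a,b)\qquad\text{for all }1\le a<b\le L.$$

*If the updates are neutral, every schedule satisfies $\mathcal R(a,b)\le v(a,b)$. The stopping schedule is then optimal for all pairs of models simultaneously.*

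*Proof.* See Section 6.1. ∎

**Remark 1.** With neutral updates, the upper bound depends only on the law of $(X(m),X(m+1))$. It therefore holds for every lift of the RJ algorithm in the sense of Chen et al. (1999).

### 3.2. Asymptotic Results

In this section the updates are RWM steps on all coordinates. They need not be neutral: a schedule might wait for them to move a parameter to a place where it is easier to delete. The next result bounds the possible gain. Let

$$T_n^*=\inf_{\text{schedules}}1/\mathcal R(a_n,b_n).$$

**Theorem 2.** *For all $\lambda>1$ and $\delta>0$, there is $C$ such that every schedule satisfies, for all $a<b$,*

$$\mathcal R(a,b)\le\lambda\,v(a,b)+Cn^{\delta-1}\sum_{a<k<b}p(k).\tag{3}$$

*If $\mathbb E[w(\xi)^r]<\infty$ for some $r>1$, then $T_n^*\sim1/v(a_n,b_n)$, and the stopping schedule is asymptotically optimal.*

*Proof.* See Section 6.2. ∎

We now state the main result. Let $A^*=\sup w\in[1,\infty]$ and $S(t)=\mathbb P(w(\xi)>t)$. We say that the weights have **tail index** $\beta>0$ if $S$ is regularly varying with index $-\beta$. In that case, choose $A_n$ with $\sqrt n\,S(A_n)\to1$, so that $A_n=n^{1/(2\beta)+o(1)}$. Norms of $1/\varphi$ are taken with respect to Lebesgue measure on $[z_1,z_2]$.

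**Theorem 3.** *As $n\to\infty$, the following hold.*

*(a) We have*

$$\frac{T_n^*}{\sqrt n}\to\max\Big\{\frac1{g_3},\frac{A^*}{g_2}\Big\}\,\|1/\varphi\|_\infty .$$

*In particular, $T_n^*=O(\sqrt n)$ if and only if $f/q$ is bounded.*

*(b) If the weights have tail index $\beta>1$, then*

$$\frac{T_n^*}{\sqrt n\,A_n}\to\frac1{g_2}\Big(\frac{\beta}{1+\beta}\Big)^{1/\beta}\,\|1/\varphi\|_\beta .$$

*(c) If the weights have tail index $\beta\le1$, then $T_n^*\ge n^{1/2+1/(1+\beta)+o(1)}$. If moreover $\sup(\log f)''<0$, then*

$$T_n^*=n^{1/2+1/(1+\beta)+o(1)}.$$

*Proof.* See Section 6.3. ∎

In the setting of Gagnon et al. (2019), the indicator of the RJ algorithm is a birth-and-death chain. Its round-trip time is

$$\sum_{a_n<k\le b_n}\frac1{g_3\,p(k)}\sim\frac n{g_3}\,\|1/\varphi\|_1 .$$

So the resistances $1/p(k)$ add up under a random order. Under the best order, they combine through their maximum when the weights are bounded, and through their $\ell^\beta$ norm when the tail index is $\beta>1$.

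For $\beta<1$, the updates change the exponent. With neutral updates it would remain $1/2+1/(2\beta)$, by Theorem 1 and Lemma 3.

### 3.3. Optimisation

Fix $g_1$. When $f/q$ is bounded, the limit in Theorem 3(a) is smallest for $g_2/g_3=A^*$, which gives

$$T_n^*\sim\frac{1+A^*}{1-g_1}\,\|1/\varphi\|_\infty\sqrt n .$$

In case (b), the limit does not involve $g_3$. To first order it is then always advantageous to transfer frequency from deaths to births.

The acceleration also appears in the variance of estimates. Let $\sigma^2(h)$ be the variance in the central limit theorem for averages of $h(K(m))$.

**Proposition 2.** *Suppose that the updates are neutral and $\mathbb E[w(\xi)]<\infty$. Under the stopping schedule, every $h$ with $|h|\le1$ satisfies*

$$\sigma^2(h)\le C\sqrt n\,(\log n)^3\,W_n,\qquad W_n=\mathbb E\Big[\max_{i\le\sqrt n}\,(1\vee w(\xi_i))\Big].$$

*Proof.* See Section 8. ∎

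The bound is $n^{1/2+o(1)}$ for bounded weights and $n^{1/2+1/(2\beta)+o(1)}$ for tail index $\beta>1$. These are the exponents of Theorem 3.

Gagnon et al. (2019) chose $g_1$ by balancing the integrated autocorrelation times of the indicator and of a parameter, both of order $n$. Proposition 2 applies to their setting, in which the standardised indicator is bounded by $\log n$. Under the stopping schedule, the first of these times is thus $o(n)$ for every fixed $g_1<1$, and it drops out of their criterion.

## 4. Practical Considerations

### 4.1. Implementation and Generalisation

The stopping schedule requires the model probabilities up to a constant, and the one-dimensional integrals $\Psi_k$. In a model selection problem these are unknown, and we do not claim to provide a ready-made sampler. The lower bounds on $T_n^*$ apply to every schedule, however much it knows about the target. They show that no reordering compensates for a proposal whose tails are too light.

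The existence of a simultaneously optimal schedule does not rely on independence. Let $\pi$ be any positive density on $E$, and let births from $x$ be proposed from a positive density $q(\cdot\mid x)$, with Green's acceptance probabilities. Put $c=0$ on $E_1$ and

$$c(x,u)=\min\{g_2\,\pi(x)\,q(u\mid x),\ g_3\,\pi(x,u)\}.$$

For $2\le b\le L$, let $V_b=\infty$ on $E_b$, and define recursively

$$V_b(x)=\int (c\wedge V_b)(x,u)\,du,\qquad x\in E_k,\quad k<b.$$

**Proposition 3.** *There is a schedule with $\mathcal R(a,b)\ge\int_{E_a}V_b(x)\,dx$ for all $a<b$. If there are no updates ($g_1=0$), no schedule has a larger rate for any pair.*

*Proof.* See Section 8. ∎

### 4.2. A Gaussian Example

Let $f=\mathcal N(0,1)$ and $q=\mathcal N(0,s^2)$. If $s\ge1$, then $A^*=s$. If $s<1$, then $w(u)=s\,e^{u^2/(2\beta)}$ with $\beta=s^2/(1-s^2)$, and the weights have tail index $\beta$. Theorem 3 gives the following.

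| Proposal variance | Shortest round-trip time |
|---|---|
| $s^2\ge1$ | of order $n^{1/2}$ |
| $1/2<s^2<1$ | $n^{1/(2s^2)+o(1)}$ |
| $0<s^2\le1/2$ | $n^{3/2-s^2+o(1)}$ |

Overestimating the variance costs a constant factor, whereas underestimating it by any amount costs a power of $n$. By Proposition 1, the RJ and NRJ algorithms need at least of order $n$ iterations for every $s\neq1$.

## 5. Conclusion

The best order for the moves of the RJ algorithm is governed by an optimal stopping problem, and its time scale by the tail of $f/q$ under $f$. Three points are left open. For $\beta\le1$ we have found only the exponent. The variance bound assumes neutral updates. Finally, we have not identified a weak limit for the model indicator under the stopping schedule.

## 6. Proofs of Theorems 1 to 3

### 6.1. Proof of Theorem 1

*Invariance.* Under $\hat\pi$, the attempted move has law $g$ whatever the state, so accepted switches occur at the rates given after (1). We express rates as densities with respect to $f^\otimes(x)\,dx$, or $f^\otimes(x)\,dx\,dy$ when a label is involved. Fix $x\in E_k$ and write $c=c_k(x_{n+k})$ and $\bar c=\Psi_{k+1}(\infty)$.

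- Deaths leave $x$ at rate $c$ with a uniform label, hence at rate 1 for each $y\in(0,c)$. Births leave $x$ at rate $\bar c$.
- Births enter $x$ at rate $c$, so the number $y$ drawn in Step 1 has rate 1 on $(0,c)$.
- Deaths enter $x$ with old label $y$ at rate $\mathbb P(c_{k+1}(\xi)>y)$. This is the right derivative of $\Psi_{k+1}$, so the new label has rate 1 on $(0,\bar c)$.

The descending state $(x,y)$ is therefore entered at rate

$$\mathbb 1(\bar c<y<c)+\mathbb 1(y<c\wedge\bar c)=\mathbb 1(y<c)\quad\text{a.e.}$$

The ascending state at $x$ is entered at rate $c\wedge\bar c+(\bar c-c)_+=\bar c$. Both equal the corresponding exit rates.

Rejected switches change nothing. Updates are attempted from the measure $g_1\pi$, which $P_1$ preserves. They occur only in ascending states, except in Model $L$, where the label is redrawn from its conditional law. Hence $\hat\pi$ is invariant, and we have a schedule.

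*Ergodicity.* With RWM updates, an invariant function is a.e. constant on the ascending states of each Model $k<L$, and on Model $L$. Births connect these sets consecutively at positive rates, so the constants agree. Every descent ends in an ascending state, so the function is a.e. constant.

*Lower bound.* Consider a death from Model $b$ with label $y$, and put $y_b=y$ and $y_k=\Psi_{k+1}(y_{k+1})$. The descent reaches Model $a$ without turning exactly when $y_k<c_k(x_{n+k})$ for $a<k<b$, because no update occurs on the way. By the first item above, such complete descents begin at rate

$$\int_0^\infty\prod_{k=a+1}^b\mathbb P(c_k(\xi)>y_k)\,dy=\int_0^\infty(\Psi_{a+1}\circ\dots\circ\Psi_b)'(y)\,dy=v(a,b).$$

We used the chain rule for right derivatives of nondecreasing concave functions, and (2). Each complete descent is a different passage from $b$ to $a$, and the numbers of passages in the two directions differ by at most one. Thus $\mathcal R(a,b)\ge v(a,b)$.

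*Upper bound.* Apply Lemma 1 with $\lambda=1$ and $\sigma_j=\mathbb 1(c_j\le v_j)$. The function $F$ depends only on the model and the capacities, so $P_1F=F$ for neutral updates.

This $F$ takes only the values 0 and 1, and every passage from $a$ to $b$ contains a step at which it increases. The rate of such steps is the birth term in the proof of Lemma 1, which justifies Remark 1. ∎

### 6.2. Proof of Theorem 2

We first check that $G=1+|(\log f)'|^2+|(\log q)'|^2$ has all moments under $f$. By (A1),

$$f(u+t)\ge f(u)\exp\{t(\log f)'(u)-\Lambda t^2/2\}.$$

Integrating in $u$ shows that $(\log f)'$ has exponential moments under $f$. Likewise, $(\log q)'$ has exponential moments under $q$. Since $\int w^{1+\epsilon}q<\infty$, Hölder's inequality gives all moments of $(\log q)'$ under $f=wq$.

Fix an integer $N>\max(2,2/\delta)$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,-\log\lambda]$ and to 1 on $[0,\infty)$. In the notation of Lemma 1, set $\sigma_j\equiv1$ if $g_3p(j)\le v_j$, and otherwise

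$$\sigma_j(u)=\theta\Big(\log\frac{v_j\,w(u)}{g_2\,p(j-1)}\Big)^N.$$

These functions meet the conditions of that lemma. Differentiation gives, uniformly in $j,a,b$ and $n$,

$$|\sigma_j''|+|\sigma_j'|\,(1+|(\log f)'|)\le C\,\sigma_j^{1-2/N}G.$$

By Hölder's inequality, the mean of the right-hand side under $f$ is at most $Cs_j^{1-2/N}$, where $s_j=\mathbb E[\sigma_j(\xi)]$.

Let $\rho_j=\prod_{a<i<j}(1-s_i)$, so that $\sum_j\rho_js_j\le1$. For $a<k<b$, Lemma 2 and the product form of $1-F$ give

$$\int_{E_k}|P_1F-F|\,f^\otimes\le\frac Cn\sum_{j=a+1}^k\rho_js_j^{1-2/N}\le\frac Cn\sum_{j=a+1}^k(\rho_js_j)^{1-2/N}\le\frac{C\,L^{2/N}}{n}.$$

The last step is again Hölder's inequality. On each of the other models $F$ is constant. Lemma 1 now yields (3).

Finally, suppose that $\mathbb E[w(\xi)^r]<\infty$. By (A2) and Jensen's inequality,

$$v(a_n,b_n)\ge\mathbb E\Big[\min_{a_n<k\le b_n}c_k(\xi_k)\Big]\ge\frac{1}{C\sqrt n\ \mathbb E[\max_{a_n<k\le b_n}(1\vee w(\xi_k))]}\ge C^{-1}n^{-1/2-1/(2r)}.$$

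If $r>1$ and $\delta$ is small, the last term of (3) is negligible in comparison. Let $\lambda\downarrow1$ and use Theorem 1. ∎

### 6.3. Proof of Theorem 3

Part (a) follows from Theorem 1, Lemma 3(i) and (3), taking $\delta<1/2$ and letting $\lambda\downarrow1$. Part (b) follows from Lemma 3(ii) and Theorem 2 with $1<r<\beta$.

For (c), fix $0<\delta<\beta/(1+\beta)$ and let $j=\lfloor n^{\beta/(1+\beta)-\delta}\rfloor$, which is $o(\sqrt n)$. Every passage from $a_n$ to $b_n$ contains one from $a_n$ to $a_n+j$. By (3) and Lemma 3(ii), every schedule satisfies

$$\mathcal R(a_n,b_n)\le Cn^{-1/2}\big(j^{-1/\beta+o(1)}+jn^{\delta-1}\big)\le n^{-1/2-1/(1+\beta)+\delta/\beta+o(1)}.$$

Letting $\delta\downarrow0$ gives the lower bound on $T_n^*$.

For the converse we use Theorem 1 of Andrieu et al. (2024). It implies that, if minus the logarithm of a density on $\mathbb R^d$ has Hessian between $\Lambda_0I$ and $\Lambda I$ with $\Lambda_0>0$, then the RWM kernel with proposal variance $\ell^2/d$ has spectral gap at least $1/(Cd)$. The constant depends only on $\Lambda_0,\Lambda,\ell$. This kernel is also a positive operator (Baxendale, 2005). With $M=\lceil n(\log n)^2\rceil$, the operator $P_1^M$ therefore has norm at most $1/n$ on the centred functions in $L^2(E_k,f^\otimes)$, for every $k$.

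We describe a procedure to which Lemma 4 will be applied. Let $A=n^{1/(1+\beta)}$. Call a state *blocked* if $w>A$ at one of its last $j$ coordinates. The set $B$ of blocked states has $f^\otimes$-probability $\varepsilon\le jS(A)\le1/2$. Put $\eta=P_1^M\mathbb 1_B$.

The procedure starts in a model chosen uniformly from $\{b_n,\dots,b_n+j-1\}$, with parameters drawn from $f^\otimes$. It runs in stages. A stage that begins in Model $k$ consists of two steps.

1. While the state is blocked, perform $M$ updates and then abandon the procedure with probability $(1-\varepsilon/\eta(x))_+$, where $x$ is the state reached.
2. Once the state is not blocked, attempt deaths until Model $k-j$ is reached.

The procedure ends successfully when a stage ends in a model of index at most $a_n$.

Fix the initial model. In what follows, densities are those of sub-probability laws with respect to $f^\otimes$. We claim that each stage begins with density at most 1. This is true of the first stage. Assume that it holds for a given stage, and that after $i$ rounds of Step 1 the density is at most $\varepsilon^i$.

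The next round starts from density at most $\varepsilon^i\mathbb 1_B$. By reversibility, the density is at most $\varepsilon^i$ during the updates and at most $\varepsilon^i\eta$ after them. The abandonment rule reduces it to at most $\varepsilon^{i+1}$, and removes a mass of at most

$$\varepsilon^i\int(\eta-\varepsilon)_+f^\otimes\le\varepsilon^i/n.$$

Summing over $i$, Step 2 begins with density at most $\mathbb 1_{B^c}/(1-\varepsilon)$. Integrating out the last $j$ coordinates leaves a density of at most 1, which proves the claim. There are at most $L$ stages, so the procedure succeeds with probability at least $1-2L/n$.

We now bound the measures $\mu_i$ of Lemma 4. No births are attempted. A given model begins a stage for at most one of the $j$ initial models, so $\mu_1\le(2M/j)f^\otimes$ on each $E_k$. During Step 2, each model is reached with density at most 2. The parameter to be deleted has $w\le A$, so its deletion takes at most $CA$ attempts on average. Hence $\mu_3\le CAf^\otimes$.

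On the models concerned, $p(k)\ge1/(C\sqrt n)$. Lemma 4 thus applies with

$$\vartheta=C^{-1}n^{-1/2}\min\{j/M,\,1/A\}=n^{-1/2-1/(1+\beta)-\delta+o(1)}.$$

Each successful run contains a passage from $b_n$ to $a_n$, so the resulting schedule has $\mathcal R(a_n,b_n)\ge\vartheta/2$. Letting $\delta\downarrow0$ completes the proof. ∎

## 7. Results Used in the Proofs of the Theorems

**Lemma 1.** *Fix $a<b$ and $\lambda\ge1$, and write $v_j=v(j,b)$, with $v_b=\infty$. For $a<j\le b$, let $\sigma_j:\mathbb R\to[0,1]$ be measurable, equal to 1 on $\{c_j\le v_j\}$ and to 0 on $\{c_j>\lambda v_j\}$. Define*

$$F(x)=1-\prod_{a<j\le k\wedge b}(1-\sigma_j(x_{n+j})),\qquad x\in E_k.$$

*Then every schedule satisfies $\mathcal R(a,b)\le\lambda v(a,b)+g_1\int|P_1F-F|\,d\pi$.*

*Proof.* We have $0\le F\le1$, with $F=0$ when $k\le a$ and $F=1$ when $k\ge b$. Let $H(m)=1$ if $K$ has visited $\{K\le a\}$ by time $m$ and has not visited $\{K\ge b\}$ since its latest such visit. Otherwise let $H(m)=0$. Then

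$$N_m\le\sum_{i<m}H(i)\,\{F(X(i+1))-F(X(i))\},$$

since each completed passage contributes 1 and an unfinished one contributes a nonnegative amount. Taking expectations and using the two properties of a schedule, we obtain

$$\mathcal R(a,b)\le\sum_{i=1}^3g_i\int(P_iF-F)_+\,d\pi .$$

Deaths cannot increase $F$, so the third term vanishes. With $s_j=\mathbb E[\sigma_j(\xi)]$ and $\rho_j=\prod_{a<i<j}(1-s_i)$, the birth term equals $\sum_{j=a+1}^b\rho_j\,\mathbb E[c_j(\xi)\sigma_j(\xi)]$.

With the convention $0\cdot\infty=0$, the conditions on $\sigma_j$ imply

$$c_j\sigma_j+\lambda v_j(1-\sigma_j)\le\lambda\,(c_j\wedge v_j).$$

Take expectations, use (2), and multiply by $\rho_j$ to get

$$\rho_j\,\mathbb E[c_j(\xi)\sigma_j(\xi)]\le\lambda(\rho_jv_{j-1}-\rho_{j+1}v_j).$$

The right-hand sides sum to $\lambda v_a$. ∎

**Lemma 2.** *Let $F\in\mathcal C^2(E_k)$ be bounded, with first and second derivatives of polynomial growth. The RWM kernel satisfies, uniformly in $k$ and $F$,*

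$$\int|P_1F-F|\,f^\otimes\le\frac Cn\sum_i\int\Big\{|\partial_i^2F(x)|+|\partial_iF(x)|\,\big(1+|(\log f)'(x_i)|\big)\Big\}f^\otimes(x)\,dx .$$

*Proof.* Let $d=n+k$, $Z\sim\mathcal N(0,\ell^2I/d)$ and $\alpha(x,z)=1\wedge f^\otimes(x+z)/f^\otimes(x)$. The function $\alpha$ is locally Lipschitz, and $|\partial_{z_i}\alpha|\le\alpha\,|(\log f)'(x_i+z_i)|$ almost everywhere. Gaussian integration by parts gives

$$\begin{aligned}P_1F(x)-F(x)&=\int_0^1\sum_i\mathbb E\big[Z_i\,\partial_iF(x+tZ)\,\alpha(x,Z)\big]\,dt\\&=\frac{\ell^2}d\int_0^1\sum_i\mathbb E\big[t\,\partial_i^2F(x+tZ)\,\alpha(x,Z)+\partial_iF(x+tZ)\,\partial_{z_i}\alpha(x,Z)\big]\,dt .\end{aligned}$$

For $0\le t\le1$, (A1) yields $|(\log f)'(x_i+z_i)|\le|(\log f)'(x_i+tz_i)|+\Lambda|z|$ and

$$f^\otimes(x)\,\alpha(x,z)\le f^\otimes(x)^{1-t}f^\otimes(x+z)^t\le f^\otimes(x+tz)\,e^{\Lambda|z|^2/8}.$$

Take absolute values, integrate against $f^\otimes(x)\,dx$, and change variables to $x+tZ$. What remains is the factor $\mathbb E[(1+\Lambda|Z|)e^{\Lambda|Z|^2/8}]$. It is bounded for large $d$, because $\mathbb E[e^{s|Z|^2}]=(1-2s\ell^2/d)^{-d/2}\to e^{s\ell^2}$. ∎

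**Lemma 3.** *(i) We have $\sqrt n\,v(a_n,b_n)\to\min\{g_3,g_2/A^*\}\min_{[z_1,z_2]}\varphi$.*

*(ii) Suppose that the weights have tail index $\beta>0$. Then $v(a,a+j)\le g_2\,\omega_j\max_{a\le k<a+j}p(k)$, where $\omega_j=j^{-1/\beta+o(1)}$ does not depend on $n$ or $a$. Moreover,*

$$\sqrt n\,A_n\,v(a_n,b_n)\to g_2\Big(\frac\beta{1+\beta}\int_{z_1}^{z_2}\varphi^{-\beta}\Big)^{-1/\beta}.$$

*Proof.* (i) The lower bound follows from $w\le A^*$ and (A2). For the upper bound, fix $0<A<A^*$ and an integer $j$. Take $j$ consecutive indices in $(a_n,b_n]$ whose rescaled positions tend to a minimiser of $\varphi$ on $[z_1,z_2]$. Stop at the first of them with $w(\xi_k)>A$, or at the last if there is none. This gives

$$\limsup_n\sqrt n\,v(a_n,b_n)\le\big[\min\{g_3,g_2/A\}+g_3(1-S(A))^j\big]\min_{[z_1,z_2]}\varphi .$$

Since $w$ is continuous, $S(A)>0$. Let $j\to\infty$ and then $A\uparrow A^*$.

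(ii) Let $\omega_j=\inf_{1\le T\le j}\mathbb E[1/w(\xi_T)]$. The bound on $v(a,a+j)$ follows from (1). The asymptotics of this homogeneous problem are classical (Kennedy and Kertz, 1991), and we include a short derivation. Put

$$D(t)=\mathbb E[(1-t/w(\xi))_+]=\int_0^1S(t/s)\,ds .$$

Dominated convergence gives $D(t)\sim S(t)/(1+\beta)$ as $t\to\infty$. The right derivative therefore satisfies $tD'(t)=D(t)-S(t)\sim-\beta D(t)$.

The numbers $t_j=1/\omega_j$ obey $t_{j+1}=t_j/(1-D(t_j))$. Hence $t_j\to\infty$ and $t_{j+1}-t_j\sim t_jD(t_j)$, so that

$$\frac1{D(t_{j+1})}-\frac1{D(t_j)}=\int_{t_j}^{t_{j+1}}\frac{-D'(t)}{D(t)^2}\,dt\to\beta .$$

It follows that $jS(1/\omega_j)\to(1+\beta)/\beta$. Consequently $\omega_j=j^{-1/\beta+o(1)}$, and $A_n\omega_{\lfloor\epsilon\sqrt n\rfloor}$ is bounded for each $\epsilon>0$.

Now write $\varphi_k=\sqrt n\,p(k)$ and $u_k=\sqrt n\,A_nv(k,b_n)/g_2$, with $u_{b_n}=\infty$. By (2),

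$$u_{k-1}=\mathbb E\big[\min\{u_k,\ A_n\varphi_{k-1}/w(\xi),\ A_n\varphi_kg_3/g_2\}\big].\tag{4}$$

Suppose that $u_k$ lies in a fixed compact subset of $(0,\infty)$. For large $n$ the third entry is irrelevant, and $u_{k-1}=u_k\{1-D(A_n\varphi_{k-1}/u_k)\}$. Regular variation is uniform on compact sets (Bingham et al., 1987, Theorem 1.5.2). Hence, uniformly in $a_n<k\le b_n$,

$$u_{k-1}^{-\beta}-u_k^{-\beta}=\frac1{\sqrt n}\Big\{\frac\beta{1+\beta}\,\varphi_{k-1}^{-\beta}+o(1)\Big\}.\tag{5}$$

Restart (4) from a value $u\in(0,\infty)$ at the index $b_n-\lfloor\epsilon\sqrt n\rfloor$, where $0\le\epsilon<z_2-z_1$. The restarted sequence $\tilde u$ never exceeds $u$, and summing (5) shows inductively that it stays away from 0. Thus

$$\tilde u_{a_n}^{-\beta}\to u^{-\beta}+\frac\beta{1+\beta}\int_{z_1}^{z_2-\epsilon}\varphi^{-\beta}.$$

The recursion (4) is monotone. Taking $\epsilon=0$ gives $u_{a_n}\ge\tilde u_{a_n}$, and letting $u\to\infty$ gives the required lower bound on $u_{a_n}$. For $\epsilon>0$, the true value at the restart index is at most $CA_n\omega_{\lfloor\epsilon\sqrt n\rfloor}$, which is bounded. Taking $u$ above this bound gives $u_{a_n}\le\tilde u_{a_n}$, and letting $\epsilon\downarrow0$ gives the matching upper bound. ∎

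**Lemma 4.** *Consider a procedure that starts from a random state and chooses its moves, and when to end, from its past and independent randomness. Suppose that it lasts at least one iteration. Let $\mu_i(dx)$ be the expected number of times that it attempts move $i$ from $dx$. If $\vartheta>0$ and $\vartheta\mu_i\le g_i\pi/2$ for $i=1,2,3$, then there is an ergodic schedule in which non-overlapping runs of the procedure start at rate $\vartheta$.*

*Proof.* The measures $\mu_i$ are finite, so the procedure ends. Let $\zeta$ and $\zeta'$ be the laws of its initial and final states. Counting the visited states in two ways gives

$$\sum_i\mu_i+\zeta'=\zeta+\sum_i\mu_iP_i .$$

Put $\kappa_i=g_i\pi-\vartheta\mu_i$. Since $\sum_ig_i\pi P_i=\pi$,

$$\kappa:=\sum_i\kappa_i+\vartheta\zeta=\sum_i\kappa_iP_i+\vartheta\zeta'.\tag{6}$$

Call the sampler *free* when no run is in progress. When free at $x$, it attempts move $i$ and remains free with probability $(d\kappa_i/d\kappa)(x)$. With the remaining probability, $\vartheta(d\zeta/d\kappa)(x)$, it performs the first iteration of a run started at $x$. It becomes free again when that run ends.

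Give the free states the measure $\kappa$. Give the unfinished runs, together with their histories, $\vartheta$ times their occupation measure from time 1 onwards. By (6), this measure is invariant. Its marginal on $E$ is $\kappa+\vartheta(\sum_i\mu_i-\zeta)=\pi$, and move $i$ is attempted from the measure $\kappa_i+\vartheta\mu_i=g_i\pi$. We therefore have a schedule, and runs start at rate $\vartheta$ with initial law $\zeta$.

Since $\kappa_i\ge g_i\pi/2$, an invariant function restricts on the free states to an invariant function of the RJ algorithm, which is irreducible. All runs end, so the function is a.e. constant. ∎

## 8. Proofs of Propositions 1 to 3

*Proof of Proposition 1.* We use a standard identity of potential theory (see Gaudillière and Landim, 2014). Let $Y$ be either stationary Markov chain, with kernel $Q$, and write $a=a_n$ and $b=b_n$. Let $h$ be the probability of hitting $\{K\ge b\}$ before $\{K\le a\}$.

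Counting passages by their last exit from $\{K\le a\}$ gives $\mathcal R=\mathbb E[Qh(Y);K\le a]$. The function $h-Qh$ has mean zero and vanishes when $a<K<b$. Hence, for every bounded $F$ equal to 0 on $\{K\le a\}$ and to 1 on $\{K\ge b\}$,

$$\mathcal R=\mathbb E[F(Y)(h-Qh)(Y)]=\mathbb E\big[\{F(Y(1))-F(Y(0))\}\,h(Y(1))\big].\tag{7}$$

Taking $F=h$ gives $\mathcal R=\frac12\mathbb E[\{h(Y(1))-h(Y(0))\}^2]$.

For the RJ algorithm, take $F$ linear in $K$ between $a$ and $b$. Reversibility and the Cauchy–Schwarz inequality give

$$\mathcal R\le\tfrac12\mathbb E[\{F(Y(1))-F(Y(0))\}^2]\le(b-a)^{-2}.$$

For the NRJ algorithm, $Y=(X,\nu)$ with direction $\nu$, and the switch kernel preserves $\pi\otimes\mathcal U\{-1,1\}$. Take $F=\theta(K+\nu/2)$, where $\theta$ rises linearly from 0 at $a+1/2$ to 1 at $b-1/2$ and is constant on either side. At every attempted switch, accepted or not, the old value of $K+\nu/2$ is the new value of $K-\nu/2$. So (7) gives

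$$\mathcal R\le\frac{g_2\Delta}{b-a-1},\qquad\Delta^2=\mathbb E\big[\{h(X,1)-h(X,-1)\}^2;\ a<K<b\big].$$

A birth from Model $k$ is rejected with probability $\int(q-f\,p(k+1)/p(k))_+$. If $q\ne f$, this exceeds a fixed $\epsilon>0$ for all $a<k<b$ and large $n$. Rejected births reverse the direction, so $\mathcal R\ge g_2\epsilon\Delta^2/2$. Together, the two inequalities give $\mathcal R\le2g_2/\{\epsilon(b-a-1)^2\}$. ∎

*Proof of Proposition 2.* With neutral updates, the model, the capacities of its parameters, the direction and the label form a Markov chain, for which Model 1 is an atom. We call $x_{n+j}$ parameter $j$. Given its capacity, what happens during its life does not depend on the earlier history.

For $1<j<L$, a *trial* at level $j$ consists of a geometric wait in the ascending state of Model $j$, followed by the life of the newborn parameter $j+1$. The trials at a given level are independent and identically distributed. Downward induction on $j$, with the calculation of Section 6.1, shows that they are finite and return a label uniform on $(0,\bar c)$, where $\bar c=\Psi_{j+1}(\infty)$. They occur at rate $\bar c$ without overlapping, so their mean duration is at most $1/\bar c$. If parameter $j$ has capacity $c$, a trial *succeeds*, meaning that the descent continues, with probability $s=(c\wedge\bar c)/\bar c$.

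Extend the stationary chain to negative times, and suppose that $K(0)=k$. Cut the path after the last visit to Model 1 at the births of the parameters $2,\dots,k$ that are alive at time 0. The probability of such a path factorises over the resulting pieces. Given $K(0)=k$, the pieces are therefore independent, and for $j<k$ the law of piece $j$ does not depend on $k$.

Given its capacity $c$, piece $j<k$ consists of $i$ failed trials, with probability $s(1-s)^i$, followed by one wait. The wait in a trial is independent of its outcome. Hence the mean length $\psi_j(u)$ of the piece, when $c=c_j(u)$, is at most $1/s$ times the mean duration of a trial. By (1) and (A2),

$$\psi_j(u)\le\frac1{c\wedge\bar c}\le\frac{C\,(1\vee w(u))}{p(j)}.\tag{8}$$

The final bound in (8) also holds for the last piece, $j=k$. If the schedule is ascending at time 0, this piece has the law just described. If it is descending, the piece consists of a complete, possibly empty, sequence of trials, of mean duration at most $1/(c\wedge\bar c)$, and a geometric wait of mean at most $p(k)/c$. In Model $L$ there is only the wait. Averaging over the state, the last piece has mean length at most $CL$.

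The time since the last visit to Model 1 thus has finite mean, so the regeneration cycles have a finite second moment. Centre $h$, so that $|h|\le2$. Expanding the square in the regenerative formula for the variance gives

$$\sigma^2(h)\le2\,\mathbb E[h(K(0))\,\Sigma],$$

where $\Sigma$ is the sum of $h(K(m))$ from that last visit to time 0. Unimodality and centring give $|\sum_{k>j}p(k)h(k)|\le2Lp(j)$. Decomposing $\Sigma$ over the pieces, we obtain

$$\sigma^2(h)\le CL+CL\sum_{j=2}^{L-1}p(j)\,\mathbb E[\psi_j(\xi)].\tag{9}$$

Fix $a<b$. Labels never increase during a descent. A death from Model $b$ whose label is below $\min_{a<j\le b}c_j(x_{n+j})$ therefore starts a complete descent to Model $a$. To each such death, associate the pieces $a+1,\dots,b-1$ seen from that time. They lie in the current excursion of $K$ above $a$, which contains at most one such death. These time intervals are thus disjoint and cover at most a fraction 1 of the time, so

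$$\mathbb E\Big[\min_{a<j\le b}c_j(\xi_j)\sum_{a<j<b}\psi_j(\xi_j)\Big]\le1.\tag{10}$$

Now let $b-a\le\sqrt n/\log n$. By (A2), $p$ varies by a bounded factor on $[a,b]$. Let $G_j$ be the event that $w(\xi_i)\le2W_n$ for all $i\in(a,b]$ other than $j$. It is independent of $\xi_j$, and has probability at least $1/2$ by Markov's inequality. Then (10) gives

$$\sum_{a<j<b}p(j)\,\mathbb E[\psi_j(\xi);\,w(\xi)\le2W_n]\le CW_n .$$

The events $G_j\cap\{w(\xi_j)>2W_n\}$ are disjoint, so (8) gives

$$\sum_{a<j<b}p(j)\,\mathbb E[\psi_j(\xi);\,w(\xi)>2W_n]\le C\sum_{a<j<b}\mathbb E[w(\xi_j);\,G_j,\ w(\xi_j)>2W_n]\le CW_n .$$

The sum in (9) is covered by $O((\log n)^2)$ such blocks, which proves the result. ∎

*Proof of Proposition 3.* Set $V_{L+1}=0$. By induction, $V_{b+1}\le V_b$ on $E_k$ for $k\le b$. On these models define $c^b=c\wedge V_b-c\wedge V_{b+1}\ge0$. For $x\in E_k$,

$$\sum_{b\ge k\vee2}c^b(x)=c(x),\qquad\int c^b(x,u)\,du=V_b(x)-V_{b+1}(x)\ge c^b(x)\quad\text{if }b>k .$$

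Choose the moves as in the stopping schedule, but take as label the model in which the descent began.

- After a birth into $x\in E_k$, start descending, with label $k$, with probability $c^k(x)/c(x)$.
- After a death into $x$ with label $b$, keep descending with probability $c^b(x)/\{V_b(x)-V_{b+1}(x)\}$.

In $\hat\pi$, give the label $b$ the conditional probability $c^b(x)/c(x)$. The descending state $(x,b)$ is then left by death at rate $c^b(x)\,dx$. By the displayed identities, it is entered at the same rate. The total switch rates into and out of $x$ agree, so the ascending states balance as well. Updates are handled as in Section 6.1, and we have a schedule.

A death into Model $a$ with label at least $b$ completes a passage from $b$ to $a$. Such deaths occur at rate $\int_{E_{a+1}}c\wedge V_b=\int_{E_a}V_b$, which proves the first claim.

For the second, let $F(x)=1$ if the truncation of $x$ to some Model $j\in(a,b]$ satisfies $c\le V_b$, and let $F(x)=0$ otherwise. Without updates, every passage from $a$ to $b$ contains a birth that changes $F$ from 0 to 1. By the definition of $V_b$, for $a<k\le b$ such births into Model $k$ occur at rate

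$$\int_{E_{k-1}}(1-F)V_b-\int_{E_k}(1-F)V_b,$$

where the second integral is 0 for $k=b$. These rates sum to $\int_{E_a}V_b$. ∎

## References

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 4022–4071.

Apers, S., Sarlette, A., Ticozzi, F., 2021. Characterizing limits and opportunities in speeding up Markov chain mixing. *Stochastic Process. Appl.* 136, 145–191.

Baxendale, P.H., 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 700–738.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. *Regular Variation*. Cambridge University Press.

Chen, F., Lovász, L., Pak, I., 1999. Lifting Markov chains to speed up mixing. *Proc. 31st ACM Symposium on Theory of Computing*, 275–281.

Diaconis, P., Holmes, S., Neal, R.M., 2000. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10, 726–752.

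Edelsbrunner, H., Harer, J., 2010. *Computational Topology: An Introduction*. American Mathematical Society.

Ford, L.R., Fulkerson, D.R., 1956. Maximal flow through a network. *Canad. J. Math.* 8, 399–404.

Gagnon, P., Bédard, M., Desgagné, A., 2019. Weak convergence and optimal tuning of the reversible jump algorithm. *Math. Comput. Simulation* 161, 32–51. arXiv:1612.05653.

Gagnon, P., Doucet, A., 2021. Nonreversible jump algorithms for Bayesian nested model selection. *J. Comput. Graph. Statist.* 30, 312–323. arXiv:1911.01340.

Gao, M., Roberts, G.O., Wang, A.Q., 2026. Limitations of nonreversible lifts for subgeometric diffusions. arXiv:2611.18548.

Gaudillière, A., Landim, C., 2014. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields* 158, 55–89.

Green, P.J., 1995. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82, 711–732.

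Kennedy, D.P., Kertz, R.P., 1991. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Ann. Probab.* 19, 329–341.

Moser, L., 1956. On a problem of Cayley. *Scripta Math.* 22, 289–292.

Neal, R.M., 2020. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.

Roberts, G.O., Gelman, A., Gilks, W.R., 1997. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 110–120.

Syed, S., Bouchard-Côté, A., Deligiannidis, G., Doucet, A., 2022. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *J. R. Stat. Soc. Ser. B* 84, 321–350.

Turitsyn, K.S., Chertkov, M., Vucelja, M., 2011. Irreversible Monte Carlo algorithms for efficient sampling. *Physica D* 240, 410–414.
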